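# On the Capacity of the Wiener Phase-Noise Channel with Intersymbol Interference: Pre-Logs and Capacity Approaching Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The high-SNR capacity is studied for the discrete-time, symbol-spaced Gaussian channel in which a fixed, known filter with bounded frequency response lies between two oscillators. The oscillators have independent Wiener phase noise with fixed positive innovation variances, and the input has an average-power constraint. Without the filter, the capacity is known to grow as $\frac12\log\mathsf{SNR}$. For every filter consisting of $L\ge2$ consecutive nonzero taps, it is shown to equal $\frac{L}{4L-2}\log\mathsf{SNR}+O(1)$. Any input attaining this pre-log must alternate $L$ strong and $L-1$ weak symbols, outside a vanishing fraction of the time. For chromatic dispersion, and for band-limited multipath with a non-integer delay, the pre-log is exactly $1/4$. For causal filters with at least two nonzero taps, the pre-log is at most $1/3$. Within that class it vanishes precisely for a single recirculating echo, whose capacity is $\log\log\mathsf{SNR}+O(1)$.

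## I. Introduction

Phase noise enters a radio or optical link twice, through the transmit oscillator and through the receive oscillator. On a frequency-flat channel the two phases add and act as one. Multipath or dispersion separates them, since a filter does not commute with a time-varying rotation. In optical communication this gives rise to equalization-enhanced phase noise [1], [2].

The capacity of the flat channel has been studied in detail. Lapidoth [3] found its high-SNR expansion, with pre-log $1/2$. Katz and Shamai [4] proved that the optimal amplitude is discrete for memoryless phase noise. Khanzadi, Krishnan, Söder and Eriksson [5] obtained numerically tight bounds for Wiener phase noise, using inputs whose amplitudes are correlated within blocks of length $M$. Barletta and Rini [6] showed that independent Gaussian symbols are within a constant of capacity, so such correlation gains only a bounded amount on the flat channel. Oversampling receivers lead to different models [7].

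Less is known when a linear map separates the oscillators. Multi-antenna channels of this kind were considered in [8], [9]. For generic $n_r\times n_t$ matrices, Yang and Shamai [9] placed the pre-log between $\frac12\min\{n_t,\lfloor (n_r+1)/2\rfloor\}$ and $\frac12\min\{n_t,(n_r-2)^++1\}$. For large square matrices these bounds differ by a factor of two, and convolution matrices are not generic. Jäger and Kramer [10], [11] computed achievable rates with intersymbol interference, and in [11] they list transmitter phase noise as future work. To our knowledge, the pre-log of the symbol-spaced channel with interference and two noisy oscillators has not been determined.

### Contributions

We show that amplitude memory, proposed in [5] as a refinement, decides the growth of the capacity on channels with interference. For a fixed filter and fixed phase-noise variances, as the SNR $\rho$ grows, we prove the following.

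| Filter | Capacity | Result |
|---|---|---|
| $L\ge2$ consecutive nonzero taps | $\frac{L}{4L-2}\log\rho+O(1)$ | Theorem 1 |
| Chromatic dispersion, or multipath with a non-integer delay | $(\frac14+o(1))\log\rho$ | Theorem 2 |
| Causal, at least two nonzero taps | at most $(\frac13+o(1))\log\rho$ | Theorem 3 |
| Single recirculating echo | $\log\log\rho+O(1)$ | Theorem 3 |

None of these statements needs a genericity assumption. In every row, independent Gaussian symbols have pre-log zero. For $L$ taps we also determine the amplitude pattern of all near-optimal inputs. In particular, independent identically distributed (iid) blocks of length $M$ can attain the pre-log if and only if $2L-1$ divides $M$.

### Organization of the Paper

Section II gives the model, and Section III reduces the mutual information to the output amplitudes. Sections IV and V contain the upper and lower bounds, which Section VI combines. Two longer proofs are in the appendices.

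### Notation

Logarithms are natural, $t^+=\max(t,0)$, and $\log^+t=(\log t)^+$. Entropy and differential entropy are $H(\cdot)$ and $h(\cdot)$. Phases are taken modulo $2\pi$. The coordinate projection onto a set $S$ is $P_S$. Constants in $O(\cdot)$ depend only on the filter and the two phase-noise variances, unless a subscript shows otherwise. They never depend on the block length, the SNR or the input.

## II. System Model

### A. The channel

We consider

$$y_k=e^{j\psi_k}\sum_{i=1}^n g_{k-i}\,x_ie^{j\phi_i}+w_k,\qquad 1\le k\le n. \tag{1}$$

The $w_k$ are iid $\mathcal{CN}(0,1)$. The processes $\phi$ and $\psi$ start uniformly and have iid Gaussian increments with variances $\sigma_t^2>0$ and $\sigma_r^2>0$. The input and the three noise processes are mutually independent. The response $G(\omega)=\sum_lg_le^{-jl\omega}$ is bounded, so the matrix $\mathbf G=(g_{k-i})$ has norm at most $\|G\|_\infty$.

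A filter is *causal* if $g_0\neq0$ and $g_l=0$ for $l<0$. It is an *$L$-tap filter* if $g_l\ne0$ exactly for $0\le l\le L-1$. It is a *recirculating echo* if $G(\omega)=g_0/(1-\alpha e^{-jd\omega})$, with $g_0\ne0$, $0<|\alpha|<1$ and an integer $d\ge1$.

For general filters, separate the even and odd taps by writing

$$G(\omega)=G_0(2\omega)+e^{-j\omega}G_1(2\omega). \tag{2}$$

We use two conditions.

- **(T)** We have $g_l\ne0$ for all large positive $l$. For some $B$, we have $|g_l|\le B|g_{l+1}|$ for all but finitely many $l\in\mathbb Z$.
- **(P)** The functions $G_0$ and $G_1$ are nonzero almost everywhere (a.e.), and $G_1(\theta)/G_0(\theta)$ is not of the form $ce^{jm\theta}$ with $m\in\mathbb Z$.

### B. Amplitude and phase input-output relations

Since the additive noise is circularly symmetric, (1) is equivalent to

$$u_k=x_ke^{j\phi_k},\qquad \mathbf z=\mathbf G\mathbf u,\qquad \mathbf v=\mathbf z+\mathbf w,\qquad y_k=e^{j\psi_k}v_k. \tag{3}$$

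The output amplitudes are $r_k=|y_k|=|v_k|$. Signals with index $k\le0$ are set to zero.

### C. Definition of Capacity

As in [5], capacity is defined through mutual information:

$$C(\rho)=\limsup_{n\to\infty}\ \sup\frac1nI(\mathbf x;\mathbf y),\qquad \sum_{k=1}^n\mathbb E|x_k|^2\le n\rho. \tag{4}$$

All our lower bounds also hold for the limit inferior. Throughout, $\rho\ge e^4$ and $n\ge\log\rho$.

## III. Mutual Information

Let $A$ be the smallest even integer with $A\ge\frac12\log\rho$. The *level* of $x_k$ is $a_k=\lceil\log^+|x_k|\rceil$. Then

$$|x_k|\le e^{a_k}\le e\max(1,|x_k|),\qquad \sum_k\mathbb E\,e^{2(a_k-A)}=O(n). \tag{5}$$

Together with the maximum-entropy properties of the geometric and Gaussian laws, this gives

$$\sum_k\mathbb E(a_k-A)^+=O(n),\qquad H(\mathbf a)\le n\log A+O(n),\qquad h(\mathbf r)\le nA+O(n). \tag{6}$$

We use four standard facts.

**(F1)** Given $\mathbf z$, the $r_k$ are independent Rice variables. Their variances and densities are bounded by absolute constants, so their entropies are bounded above and below.

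**(F2)** The wrapped Gaussian density is bounded above and away from zero. Hence $\phi_k$ has conditional density $O(1)$, given either the earlier phases or all other phases. Any angle $\theta$ with density $O(1)$ satisfies $\mathbb E\log|\sin(\theta-\theta_0)|\ge-O(1)$. Since $|c+c'e^{j\theta}|\ge\max(|c|,|c'|)\,|\sin(\theta-\theta_0)|$ for a suitable $\theta_0$,

$$\mathbb E\log^+\frac{\max(|c|,|c'|)}{|c+c'e^{j\theta}|}=O(1). \tag{7}$$

**(F3)** Let $F$ be a smooth map between spaces of equal dimension, with at most $N$ regular preimages of each point. When the terms on the right are finite, the area formula gives
$$h(F(\xi))\ge h(\xi)+\mathbb E\log|\det F'(\xi)|-\log N.$$
By Bézout's theorem, $m$ quadratic equations in $m$ unknowns have at most $2^m$ nonsingular solutions. These facts were applied to fading channels in [12].

**(F4)** By Jensen's formula, the mean of $\log|\sum_{m=m_1}^{m_2}c_m\zeta^m|$ over $|\zeta|=1$ is at least $\log\max(|c_{m_1}|,|c_{m_2}|)$.

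*Lemma 1:* We have $I(\mathbf x;\mathbf r)\le I(\mathbf x;\mathbf y)\le I(\mathbf x;\mathbf r)+O(n)$. Consequently,

$$I(\mathbf x;\mathbf y)\le nA-h(\mathbf r|\mathbf x)+O(n), \tag{8}$$

$$I(\mathbf x;\mathbf y)\le H(\mathbf a)+h(\mathbf r|\mathbf a)-h(\mathbf r|\mathbf x)+O(n). \tag{9}$$

*Proof:* By (3),
$$I(\mathbf x;\arg\mathbf y\,|\,\mathbf r)\le n\log2\pi-h(\arg\mathbf y\,|\,\mathbf x,\mathbf v)=n\log2\pi-h(\boldsymbol\psi)=O(n).$$
Now use (6) and $h(\mathbf r)\le H(\mathbf a)+h(\mathbf r|\mathbf a)$. ∎

Interference turns transmitter phase noise into amplitude noise. The next lemma measures this effect.

*Lemma 2:* Let the filter be causal, and put $p_k=z_k-g_0u_k$. For every fixed input word $\mathbf x$,

$$h(\mathbf r|\mathbf x)\ge\sum_k\mathbb E\min(a_k,\log^+|p_k|)-O(n). \tag{10}$$

If $l\ge1$ and $g_l\ne0$, then

$$\mathbb E\min(a_k,\log^+|p_k|)\ge\min(a_k,a_{k-l})-O_l(1). \tag{11}$$

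*Proof:* Apply the chain rule and condition $r_k$ on all $\phi_i,w_i$ with $i<k$. These determine $p_k$ and $r_1,\dots,r_{k-1}$. If $\min(|x_k|,|p_k|)\le1$, then (F1) gives the required bound on the $k$th term.

Otherwise, condition also on $w_k$ and put $p'=p_k+w_k$. The map $\phi_k\mapsto r_k=|p'+g_0x_ke^{j\phi_k}|$ is at most two-to-one, and
$$\Big|\frac{\partial r_k}{\partial\phi_k}\Big|=\frac{|p'g_0x_k|\,|\sin(\phi_k-\theta_0)|}{r_k}\ge\tfrac12\min(|p'|,|g_0x_k|)\,|\sin(\phi_k-\theta_0)|.$$
Applying (7) to the phase of $w_k$ gives $\mathbb E\log^+|p_k/p'|=O(1)$. Thus (F2) and (F3) yield (10).

For (11), condition on all phases except $\phi_{k-l}$. Then (7) gives $\mathbb E\log^+|g_lx_{k-l}/p_k|=O(1)$. ∎

## IV. Capacity Upper Bounds

### A. Filters with $L$ taps

Let $L\ge2$, and define
$$\lambda=\frac{L}{2L-1},\qquad b_k=\max(a_{k-1},\dots,a_{k-L+1}).$$
Lemma 2 gives $h(\mathbf r|\mathbf x)\ge\sum_k\min(a_k,b_k)-O(n)$ for every input word. We next bound the output entropy.

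*Lemma 3:* Fix $\mathbf a$, an integer $t\ge0$, and an interval $\mathcal I\subseteq\{1,\dots,n\}$ with first element $k_1$. If $\mathbf u$ is independent of $\mathbf w$ and $|u_k|\le e^{a_k}$ for all $k$, then

$$h(\mathbf r_{\mathcal I})\le\sum_{k\in\mathcal I}\Big[t+(a_k-t)^++(\min(a_k,b_k)-t)^++O(1)\Big]+2Lb_{k_1}. \tag{12}$$

*Proof:* Identify vectors of $\mathbb C^L$ that differ by a common phase, and use the quotient metric. Choose a maximal $e^t$-separated set in this space. Let $Q_k$ be its point nearest to the class of $(u_{k-L+1},\dots,u_k)$. Since $|z_k|$ is a Lipschitz function of that class, $h(r_k|Q_k)\le t+O(1)$.

The point $Q_{k-1}$ determines a vector $\mathbf q\in\mathbb C^{L-1}$ within $e^t$ of a rotation of $(u_{k-L+1},\dots,u_{k-1})$. In particular, $\|\mathbf q\|=O(e^{\max(b_k,t)})$. For $k=k_1$, we instead specify such a vector from a grid, using $2Lb_{k_1}+O(1)$ nats.

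The class at time $k$ is within $e^t$ of the class of some $(\mathbf q,s)$ with $|s|\le e^{a_k}$. Changing $\arg s$ by $\theta$ moves this class by at most $|\theta|\min(|s|,\|\mathbf q\|)$, because one may rotate $\mathbf q$ instead. These classes are therefore covered by
$$O\big(e^{(a_k-t)^++(\min(a_k,b_k)-t)^+}\big)$$
balls of radius $e^t$. A ball of radius $3e^t$ contains $O(1)$ points of the separated set, as one sees by lifting them to $\mathbb C^L$. The same expression thus bounds the number of possible values of $Q_k$ given $\mathbf q$. Finally, use $h(\mathbf r_{\mathcal I})\le H(Q_{\mathcal I})+\sum_{k\in\mathcal I}h(r_k|Q_k)$. ∎

For integers $\ell\ge1$, put
$$s_\ell=\#\{k:a_k\ge\ell\},\qquad c_\ell=\#\{k:a_k\ge\ell>b_k\}.$$
Then $\sum_k(\min(a_k,b_k)-t)^+=\sum_{\ell>t}(s_\ell-c_\ell)$. Take $\mathcal I=\{1,\dots,n\}$ in Lemma 3. For each fixed $\mathbf a$ and each $t$, we obtain

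$$h(\mathbf r|\mathbf a)-h(\mathbf r|\mathbf x,\mathbf a)\le\sum_{\ell\le t}(n-s_\ell+c_\ell)+\sum_{\ell>t}s_\ell+O(n). \tag{13}$$

Every index counted by $c_\ell$, except possibly the first, is preceded within the block by $L-1$ indices of level below $\ell$. These groups of indices are disjoint. Hence $n-s_\ell+c_\ell\le1+\frac{L}{L-1}(n-s_\ell)$.

Let $t$ be the largest $\ell\le A$ with $s_\ell\ge\lambda n$, or zero if there is none. The sequence $s_\ell$ is nonincreasing, and $\frac L{L-1}(1-\lambda)=\lambda$. So each $\ell\le A$ contributes at most $1+\lambda n-|s_\ell-\lambda n|$ to (13). The levels above $A$ contribute $\sum_k(a_k-A)^+$ in total.

Define $\delta_k=\min(a_k,|a_k-A|)$. Then
$$\sum_k\delta_k-\sum_k(a_k-A)^+=\sum_{\ell\le A/2}s_\ell-\sum_{A/2<\ell\le A}s_\ell\le\sum_{\ell\le A}|s_\ell-\lambda n|.$$
By (6), the mean of (13) is therefore at most $\lambda nA-\sum_k\mathbb E\delta_k+O(n)$. Comparison with the probability mass function proportional to $e^{-\min(a,|a-A|)/2}$ gives $H(\mathbf a)\le\frac12\sum_k\mathbb E\delta_k+O(n)$. Inserting both bounds in (9) proves the following.

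*Proposition 4:* For an $L$-tap filter with $L\ge2$, every admissible input satisfies

$$I(\mathbf x;\mathbf y)\le\lambda nA-\tfrac12\sum_k\mathbb E\delta_k+O(n). \tag{14}$$

### B. Causal filters

*Proposition 5:* For a causal filter with at least two nonzero taps,

$$I(\mathbf x;\mathbf y)\le2\sum_k\mathbb E(A-a_k)^++O(n), \tag{15}$$

and $C(\rho)\le\frac13\log\rho+O(\log\log\rho)$. For a recirculating echo, $C(\rho)\le\log\log\rho+O(1)$.

*Proof:* Choose $d\ge1$ with $g_d\neq0$. Inequality (15) follows from (8), Lemma 2 and
$$\min(a_k,a_{k-d})\ge A-(A-a_k)^+-(A-a_{k-d})^+.$$

Next let $\tilde v_k=e^{j\phi_k}(x_k+\tilde w_k)$, where the $\tilde w_k$ are iid $\mathcal{CN}(0,\|G\|_\infty^{-2})$. One can simulate $\mathbf v$ by adding independent Gaussian noise to $\mathbf G\tilde{\mathbf v}$. We have $h(\tilde{\mathbf v}|\mathbf a)\le2\sum_k\mathbb Ea_k+O(n)$. In polar coordinates,
$$h(\tilde{\mathbf v}|\mathbf x)\ge h(|\tilde{\mathbf v}|\,|\,\mathbf x)+h(\boldsymbol\phi)+\sum_k\mathbb E\log|\tilde v_k|\ge\sum_k\mathbb Ea_k-O(n).$$
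Data processing, Lemma 1 and (6) give

$$I(\mathbf x;\mathbf y)\le nA-\sum_k\mathbb E(A-a_k)^++n\log A+O(n). \tag{16}$$

Adding twice (16) to (15) proves the bound with pre-log $1/3$.

For a recirculating echo, $p_k=\alpha z_{k-d}$, and
$$\big|r_k-|\alpha|r_{k-d}\big|\le|g_0x_k|+|w_k|+|w_{k-d}|.$$
Hence $h(\mathbf r|\mathbf a)\le\sum_k\mathbb Ea_k+O(n)$. By (7), $\mathbb E\log^+|z_k|\ge\mathbb E\max(a_k,\log^+|p_k|)-O(1)$, so
$$\mathbb E\big[a_k-\min(a_k,\log^+|p_k|)\big]\le\mathbb E\log^+|z_k|-\mathbb E\log^+|z_{k-d}|+O(1).$$
The sum over $k$ telescopes to $O(\log(n\rho))+O(n)=O(n)$. Now (6), (9) and (10) give $I(\mathbf x;\mathbf y)\le n\log A+O(n)$. ∎

### C. Filters with an infinite response

Dispersion is not causal, so Lemma 2 does not apply to it. Define
$$\mathbf M=\mathbf G\,\mathrm{diag}(\mathbf x),\qquad D(\mathbf x)=\tfrac12\log\det(\mathbf I+\mathbf M\mathbf M^*).$$
The covariance matrix of $(e^{j\phi_k})$ has entries $e^{-\sigma_t^2|k-i|/2}$ and hence norm $O(1)$. Thus

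$$\mathbb E[\mathbf u\mathbf u^*|\mathbf x]\preceq O(1)\,\mathrm{diag}(|x_i|^2). \tag{17}$$

The Gaussian entropy bound and (5) give $I(\mathbf u;\mathbf v|\mathbf a)\le2\mathbb ED(\mathbf x)+O(n)$. By (F1), $h(\mathbf r|\mathbf a)$ obeys the same bound. Averaging it with the last bound in (6) yields

$$h(\mathbf r|\mathbf a)\le\mathbb ED(\mathbf x)+\tfrac12nA+O(n). \tag{18}$$

The next proposition shows that phase noise uses up the term $D$.

*Proposition 6:* Assume (T). For $0<\varepsilon<1$, $n\ge\lceil\varepsilon^{-2}\rceil$ and every admissible input,

$$h(\mathbf r|\mathbf x)\ge\mathbb ED(\mathbf x)-O(\varepsilon nA)-O_\varepsilon(n). \tag{19}$$

Consequently, $\limsup_{\rho\to\infty}C(\rho)/\log\rho\le1/4$.

*Proof:* Inequality (19) is proved in Appendix I. With (6), (9) and (18), it gives $C(\rho)\le A/2+O(\varepsilon A)+\log A+O_\varepsilon(1)$. Let $\rho\to\infty$ and then $\varepsilon\to0$. ∎

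## V. Capacity Approaching Distributions and Capacity Lower Bounds

Let the $x_i$ be iid $\mathcal{CN}(0,\rho)$ on a set $S$ and zero elsewhere. Then $\mathbf v$ is circularly symmetric Gaussian with covariance $\mathbf I+\rho\,\mathbf GP_S\mathbf G^*$.

Given $|\mathbf x|$, quantizing each $\arg u_i$, $i\in S$, to $\lceil e^A\rceil$ values determines $\mathbf r$ with total mean-square error $O(n)$. For every set $J$ of outputs, therefore,

$$I(\mathbf x;\mathbf y)\ge h(\mathbf r_J)-h(\mathbf r_J\,|\,|\mathbf x|)\ge h(\mathbf r_J)-|S|A-O(n). \tag{20}$$

It remains to bound the entropy of the moduli of a Gaussian vector. The dimension of the set of moduli of a linear space was found in [13]. We need an entropy estimate whose error is linear in the number of coordinates.

*Lemma 7:* Let $\mathbf v\sim\mathcal{CN}(0,\Sigma)$ in $\mathbb C^m$ with $\Sigma\succ0$. Partition the coordinates into $J_1$ and $J_2$. For an absolute constant $c$,

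$$h(|\mathbf v|)\ge\tfrac12\log\det\Sigma_{J_1}+\tfrac12\log\det\Sigma_{J_2}-\tfrac12\sum_{k\in J_2}\log\frac{\operatorname{Var}(v_k)}{\operatorname{Var}(v_k|\mathbf v_{J_1})}-cm. \tag{21}$$

*Proof:* Write $\mathbf v=\mathbf B\xi$, where $\xi$ is standard Gaussian in $\mathbb R^{2m}$ and $\mathbf B=\Sigma^{1/2}(\mathbf I,j\mathbf I)/\sqrt2$. Then $\mathbf B\mathbf B^*=\Sigma$ and $\mathbf B\mathbf B^{\mathsf T}=0$. Denote the rows of $\mathbf B$ by $B_k$.

Let $\mathbf N$ have rows $B_k$ for $k\in J_1$ and $\bar B_k$ for $k\in J_2$. The matrix $\mathbf N\mathbf N^*$ is block diagonal, with blocks $\Sigma_{J_1}$ and $\bar\Sigma_{J_2}$. By the Cauchy–Binet formula, some set $K$ of $m$ columns satisfies
$$|\det\mathbf N_K|^2\ge4^{-m}\det\Sigma_{J_1}\det\Sigma_{J_2}.$$

Let $\mathcal J(\mathbf v)$ be the Jacobian determinant of $(|v_k|^2)_k$ with respect to $\xi_K$. Its $k$th row is $\bar v_kB_k+v_k\bar B_k$, restricted to $K$. Split $\mathbf v=\mathbf v'+\mathbf v''$ with $\mathbf v'=\mathbb E[\mathbf v|\mathbf v_{J_1}]$. The two parts are independent and circularly symmetric, and $\mathbf v''$ vanishes on $J_1$.

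Replacing $\mathbf v''$ by $\zeta\mathbf v''$ with $|\zeta|=1$ preserves the law. The coefficient of $\zeta^{|J_2|}$ in $\mathcal J$ is the determinant in which each row $k\in J_2$ is replaced by $v_k''\bar B_k$. In that determinant, replace $\mathbf v'$ by $\zeta\mathbf v'$. Taking the coefficient of $\zeta^{-|J_1|}$ replaces each row $k\in J_1$ by $\bar v_kB_k$. Two applications of (F4) give
$$\mathbb E\log|\mathcal J|\ge\log|\det\mathbf N_K|+\sum_{k\in J_1}\mathbb E\log|v_k|+\sum_{k\in J_2}\mathbb E\log|v_k''|.$$

Apply (F3) given $\xi_{K^c}$, with at most $2^m$ regular preimages. Passing from $|v_k|^2$ to $|v_k|$ subtracts $\sum_k\mathbb E\log(2|v_k|)$. Finally, $\mathbb E\log|v_k/v_k''|=\frac12\log(\operatorname{Var}v_k/\operatorname{Var}v_k'')$ for $k\in J_2$. ∎

### A. Bursts for filters with $L$ taps

Divide time into periods of length $2L-1$, and ignore a final incomplete period. Within each period take
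$$S=\{1,\dots,L\},\qquad J_1=\{1,\dots,L-1\},\qquad J_2=\{L,\dots,2L-1\}.$$
This uses the count of $2L-1$ moduli for $L$ amplitudes that appears in [9] for generic matrices.

Different periods do not interfere. The map from the first $L-1$ inputs to $J_1$ is triangular with diagonal $g_0$. The map from all $L$ inputs to $J_2$ is triangular with diagonal $g_{L-1}$. Hence, for one period,
$$\det\Sigma_{J_1}\ge(\rho|g_0|^2)^{L-1},\qquad\det\Sigma_{J_2}\ge(\rho|g_{L-1}|^2)^{L}.$$
The symbol $u_L$ is independent of $\mathbf v_{J_1}$, so $\operatorname{Var}(v_k|\mathbf v_{J_1})\ge\rho|g_{k-L}|^2$ for $k\in J_2$. Lemma 7 gives output entropy at least $(2L-1)A-O(1)$ per period.

The common phase of a burst does not affect $\mathbf r$. In (20) it therefore suffices to quantize $L-1$ phase differences per period. This leaves $LA-O(1)$ nats per period and proves the following.

*Proposition 8:* For an $L$-tap filter, these Gaussian bursts achieve the rate $\lambda A-O(1)$.

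### B. Periodic patterns for general filters

For a periodic set $S\subseteq\mathbb Z$, write $\operatorname{dens}S$ for its density and put $\gamma_k=(g_{k-i})_{i\in S}\in\ell^2(S)$.

*Lemma 9:* Let $J_1,J_2\subseteq\mathbb Z$ be disjoint and periodic. Suppose that:

(a) for $J=J_1$ and $J=J_2$, no nonzero $\mathbf c\in\ell^2(J)$ satisfies $\sum_{k\in J}c_k\gamma_k=0$;

(b) no $\gamma_k$ with $k\in J_2$ lies in the closed span of $\{\gamma_m:m\in J_1\}$.

Then the Gaussian input on $S$ achieves a pre-log of at least $\frac12(\operatorname{dens}J_1+\operatorname{dens}J_2-\operatorname{dens}S)$.

*Proof:* Restrict the three sets to $\{1,\dots,n\}$ and use (20) and (21). Let $\mathcal G$ be the convolution operator on $\ell^2(\mathbb Z)$, and put $\Gamma_J=P_J\mathcal GP_S\mathcal G^*P_J$.

Fix $\rho$. Extend $\Sigma_J$ by the identity, and center it at an index $k$ in a fixed residue class of the common period. As $\min(k,n-k)\to\infty$, these operators converge strongly to the corresponding shift of $\mathbf I+\rho\Gamma_J$. Their spectra lie in $[1,1+\rho\|G\|_\infty^2]$, so their logarithms and inverses also converge strongly.

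Thus $n^{-1}\log\det\Sigma_J$ tends to $\operatorname{dens}J$ times the average, over $k\in J$, of the diagonal entries of $\log(\mathbf I+\rho\Gamma_J)$. By (a), $\Gamma_J$ is injective on $\ell^2(J)$, so its spectral measures have no atom at zero. By dominated convergence, each of these entries is $(1+o(1))\log\rho$.

Likewise, $\operatorname{Var}(v_k|\mathbf v_{J_1})$ tends to its value in the doubly infinite system. That value is at least $\rho$ times the squared distance from $\gamma_k$ to the span in (b). The sum in (21) therefore contributes a bounded amount per symbol. ∎

*Proposition 10:*

1. Under (P), the Gaussian input on the even times achieves a pre-log of at least $1/4$.
2. For a causal filter with at least two nonzero taps that is not a recirculating echo, $\liminf_{\rho\to\infty}C(\rho)/\log\rho>0$.

*Proof of part 1:* Take $S=2\mathbb Z$. The Fourier transform identifies $\gamma_{2m}$ with $e^{jm\theta}G_0(\theta)$ and $\gamma_{2m+1}$ with $e^{jm\theta}G_1(\theta)$. So (a) holds for any set of indices of one parity.

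Put $F=G_1/G_0$. If both $F$ and $1/F$ were trigonometric polynomials, $F$ would be a monomial. Exchanging the roles of even and odd outputs if necessary, we may assume that $F$ is not a trigonometric polynomial.

For $p\in\mathbb Z/N$ and measurable $f$, define
$$\Pi_{N,p}f(\theta)=\frac1N\sum_{m=0}^{N-1}e^{-2\pi jpm/N}f(\theta+2\pi m/N),$$
and let $\mathcal P_N=\{p:\Pi_{N,p}F\text{ is not a.e. zero}\}$. We claim that $|\mathcal P_N|$ is unbounded over powers of two.

Each element of $\mathcal P_N$ has at least one lift in $\mathcal P_{2N}$. If the sizes were bounded, the lifts would be unique from some $N_0$ on. Each nonzero $f=\Pi_{N_0,p}F$ would then satisfy $f(\cdot+t)=\chi(t)f$ for all dyadic multiples $t$ of $2\pi$, where $\chi$ is a character. Translation is continuous in measure, so $\chi$ is continuous and equals $e^{jmt}$ for some integer $m$. The function $fe^{-jm\theta}$ is then invariant under a dense group of translations, and so is constant. This would make $F$ a trigonometric polynomial, which proves the claim.

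Given $\varepsilon\in(0,1)$, choose $N$ with $(1-\varepsilon)^{|\mathcal P_N|}\le\varepsilon$. Including each residue independently with probability $\varepsilon$ shows that some $T\subseteq\mathbb Z/N$ satisfies $|T|+|(T-\mathcal P_N)^c|\le2\varepsilon N$. Set
$$J_1=\{2m:m\notin T\},\qquad J_2=\{2m+1:m\in T-\mathcal P_N\},$$
with membership taken modulo $N$. Their densities sum to at least $1-\varepsilon$.

Suppose $\gamma_{2m+1}$ lies in the span in (b). Then $e^{jm\theta}F$ is an a.e. limit of trigonometric polynomials with no frequency in $T$ modulo $N$. Hence $\Pi_{N,p-m}F=0$ for every $p\in T$, which means $2m+1\notin J_2$. So (b) holds, and Lemma 9 gives the pre-log $\frac14-\frac\varepsilon2$. The input does not depend on $\varepsilon$, so the claim follows.

*Proof of part 2:* Let $d\ge1$ be minimal with $g_d\ne0$. Since the filter is not a recirculating echo, some $q>d$ satisfies $g_0g_q\ne g_dg_{q-d}$. Modulo $N=q+1$, take $S=J_2=\{0,q-d\}$ and $J_1=\{q\}$.

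For $0\le p\le q$, the Fourier transform identifies $\gamma_{p+mN}$ with $e^{jm\theta}V_p(e^{-j\theta})$, where
$$V_p(\zeta)=\sum_{i\ge0}\big(g_{p+iN},\ g_{p-q+d+iN}\big)\zeta^i.$$
These functions are bounded and analytic in the unit disc. The vectors
$$V_0(0)=(g_0,0),\qquad V_{q-d}(0)=(g_{q-d},g_0),\qquad V_q(0)=(g_q,g_d)$$
are pairwise linearly independent. A bounded analytic function that is not identically zero has nonzero boundary values a.e. Hence $V_0,V_{q-d},V_q$ are pairwise independent a.e. on the circle. This gives (a) and (b), and Lemma 9 gives the pre-log $1/(2N)$. ∎

### C. The recirculating echo

Here we use a discrete form of the log-uniform input known from fading channels [14].

*Proposition 11:* For a recirculating echo, $C(\rho)\ge\log\log\rho-O(1)$.

*Proof:* Let the $a_k$ be iid uniform on $\{0,\dots,A-2\}$. Give $x_k$ modulus $e^{a_k}\le\sqrt\rho$ and an independent uniform phase. Put $R=|g_0x_k|$ and $P=|\alpha z_{k-d}|$. For a uniform angle $\theta$ independent of $(R,P)$,
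$$R\,\frac{|R+2P\cos\theta|}{R+2P}\le\big||z_k|-P\big|\le R.$$
If $R\ge4P$, the fraction is at least $1/3$. Otherwise its mean logarithm is at least $-\log6$, by (F4).

The observed quantity $r_k-|\alpha|r_{k-d}$ differs from $|z_k|-P$ by at most $|w_k|+|w_{k-d}|$. Therefore
$$\mathbb E\Big|\log\big(1+\big|r_k-|\alpha|r_{k-d}\big|\big)-a_k\Big|=O(1).$$
It follows that $H(a_k|\mathbf r)=O(1)$, and so $I(\mathbf a;\mathbf r)\ge n\log(A-1)-O(n)$. ∎

## VI. High-SNR Results

Call $x_k$ *strong* if $|x_k|^2>\sqrt\rho$, and *weak* otherwise. A *frame* consists of $L$ consecutive strong symbols followed by $L-1$ weak ones.

**Theorem 1:** For every $L$-tap filter with $L\ge2$,
$$C(\rho)=\frac{L}{4L-2}\log\rho+O(1).$$
Moreover:

1. Suppose an admissible input of length $n\ge\log\rho$ has $I(\mathbf x;\mathbf y)\ge n(C(\rho)-\Delta)$, with $\Delta\ge0$. Then the expected fraction of symbols outside frames is $O((1+\Delta)/\log\rho)$.
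2. Inputs made of iid blocks of fixed length $M$, with a law that may depend on $\rho$, can attain the pre-log if and only if $2L-1$ divides $M$.

*Proof:* The formula follows from Propositions 4 and 8. Parts 1 and 2 are proved in Appendix II. ∎

For example, a second tap of any nonzero strength lowers the pre-log from $1/2$ to $1/3$. Of the block lengths used in [5], $M=3$ can attain this value, whereas $M=2$ cannot.

**Theorem 2:** Under (T) and (P),
$$C(\rho)=\big(\tfrac14+o(1)\big)\log\rho,$$
and the pre-log is attained by sending independent Gaussian symbols at even times and zero at odd times.

Both conditions hold if $G$ extends analytically from $(-\pi,\pi)$ to a neighborhood of $[-\pi,\pi]$ and $G^{(m)}(\pi)\ne G^{(m)}(-\pi)$ for some $m\ge0$. This class includes:

- chromatic dispersion, $G(\omega)=e^{j\beta\omega^2}$ with real $\beta\neq0$;
- multipath, $G(\omega)=\sum_pc_pe^{-j\omega\tau_p}$, with finitely many distinct real delays, not all integers, and nonzero gains.

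For this class, the iid $\mathcal{CN}(0,\rho)$ input achieves only $o(\log\rho)$.

*Proof:* The first statement follows from Propositions 6 and 10.

For the analytic class, take $m$ minimal. Repeated integration by parts gives $g_l=c(-1)^ll^{-m-1}(1+O(1/|l|))$ as $|l|\to\infty$, with $c\ne0$. This implies (T).

Suppose (P) fails. By (2), there is a nonzero function $p(\omega)=c_0+c_1e^{-jd\omega}$, with $d$ odd, such that
$$G(\omega)p(\omega-\pi)=G(\omega-\pi)p(\omega)$$
on a subset of $(0,\pi)$ of positive measure. By the identity theorem, the germs of $G/p$ at $-\pi$, $0$ and $\pi$ are translates of one another. Since $p$ is $2\pi$-periodic, all derivatives of $G$ agree at $\pm\pi$, a contradiction. The two examples are entire functions that are not $2\pi$-periodic, so they belong to the class.

Finally, $0\le\partial D/\partial\log|x_i|\le1$, so
$$D(\mathbf x)\ge\tfrac12\log\det(\mathbf I+\rho\,\mathbf G\mathbf G^*)-\sum_i\log^+(\sqrt\rho/|x_i|).$$
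For the iid Gaussian input, the last sum has mean $O(n)$. Since $G\ne0$ a.e., the determinant argument of Lemma 9 with $S=J=\mathbb Z$ gives $\liminf_n\mathbb ED/n\ge(1-o(1))A$. Now apply (8) and (19). ∎

**Theorem 3:** Let the filter be causal with at least two nonzero taps.

1. We have $\limsup_{\rho\to\infty}C(\rho)/\log\rho\le1/3$.
2. For a recirculating echo, $C(\rho)=\log\log\rho+O(1)$. For every other such filter, $\liminf_{\rho\to\infty}C(\rho)/\log\rho>0$.
3. Inputs with $\mathcal{CN}(0,\rho)$ marginals have rates bounded in $\rho$, whatever their dependence over time.

*Proof:* Parts 1 and 2 follow from Propositions 5, 10 and 11. For part 3, use $\mathbb E(A-a_k)^+=O(1)$ in (15). ∎

Part 3 covers stationary circularly symmetric Gaussian inputs with any spectrum. Spectral shaping therefore cannot remove the rate ceiling on these channels.

## VII. Conclusion

A filter between two noisy oscillators changes both the growth of the capacity and the inputs that approach it. With $L$ consecutive nonzero taps, the pre-log is $L/(4L-2)$, and a periodic amplitude pattern is necessary to attain it. With chromatic dispersion or a non-integer delay, it is $1/4$. A recirculating echo leaves only double-logarithmic growth.

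The results concern the symbol-spaced model. Their error terms depend on the filter and the oscillators, so they do not locate the SNR at which silent symbols start to pay off. We have not determined the exact pre-log for all filters. Finite responses with missing taps are one remaining case.

## Appendix I: Proof of Proposition 6

The idea is that a sparse set of transmitted symbols acts as a local oscillator for all the others. Fix the input word $\mathbf x$ and put $N=\lceil\varepsilon^{-2}\rceil$.

**Step 1: Reference symbols.** Divide time into blocks of length $N$. In each block, group the indices by the value of $\lfloor a_i/(\varepsilon A)\rfloor$. Let $T_0$ contain the first index of every group. Then
$$|T_0|\le\lceil n/N\rceil(2/\varepsilon+1)+\#\{i:a_i>2A\}.$$
Averaging over the input and using (5) gives

$$A\,\mathbb E|T_0|=O(\varepsilon nA+n). \tag{22}$$

Choose $l_0$ so that $g_l\neq0$ for $l\ge l_0$ and the inequality in (T) holds for $|l|\ge l_0$. Then
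$$|g_l|\le O_\varepsilon(1)\,|g_{l'}|\qquad\text{whenever } l\le l'<l+N\text{ and }|l'|>l_0.$$
This follows by iterating (T), except when $l<l_0<l'$. In that case $l'$ has finitely many possible values, and $g_{l'}\neq0$ for each.

Let $J_0$ be the set of outputs at distance greater than $l_0$ from $T_0$. Define
$$\nu_k^2=1+\sum_i|M_{ki}|^2,\qquad\mu_k^2=1+\sum_{i\in T_0}|M_{ki}|^2.$$
Each $i$ has a representative $i'\in T_0$ with $0\le i-i'<N$ and $|x_i|\le e^{\varepsilon A+1}\max(1,|x_{i'}|)$. Each representative serves at most $N$ indices. Hence

$$\log\nu_k\le\log\mu_k+\varepsilon A+O_\varepsilon(1),\qquad k\in J_0. \tag{23}$$

**Step 2: Independent segments.** We use Doeblin's splitting. For a small $\kappa>0$, the wrapped Gaussian density is a mixture, with weights $\kappa$ and $1-\kappa$, of the uniform density and a density bounded above and away from zero. Call $k$ a *reset* if the $k$th increment of $\phi$ is drawn from the uniform component. Time $1$ is also a reset.

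The resets divide time into segments. The segment $\mathcal I(i)$ containing $i$ has mean length at most $2/\kappa$. Condition on the set $\mathcal R$ of resets. Then (F2) still holds, and each segment can be rotated separately without changing the law of $\mathbf u$.

Let $T$ be the union of the segments that meet $T_0$. Its mean size is at most $2|T_0|/\kappa$. Put
$$\mathbf v^\circ=\mathbf GP_T\mathbf u+\mathbf w.$$

**Step 3: A large minor.** For any matrix $\mathbf M'$, the determinant $\det(\mathbf I+\mathbf M'\mathbf M'^*)$ is the sum of the squared moduli of all its square minors, the empty one included. Apply this to the submatrix of $\mathbf M$ with rows $J_0$ and columns $T^c$, which has at most $4^n$ minors. Use the Hadamard–Fischer inequality to account for the deleted rows and columns. We obtain $J\subseteq J_0$ and $K\subseteq T^c$, with $|J|=|K|$, such that
$$\log|\det\mathbf M_{J,K}|\ge D(\mathbf x)-\sum_{k\notin J_0}\log\nu_k-\sum_{i\in T}a_i-O(n).$$

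The first sum has at most $(2l_0+1)|T_0|$ terms. Since $\sum_k\mathbb E\nu_k^2=O(n\rho)$, we also have $\sum_k\mathbb E(\log\nu_k-A)^+=O(n)$. Averaging over $\mathbf x$ and $\mathcal R$, and using (6) and (22), gives

$$\mathbb E\log|\det\mathbf M_{J,K}|\ge\mathbb ED(\mathbf x)-O(\varepsilon nA+n). \tag{24}$$

**Step 4: The Jacobian.** Keep $\mathbf x$ and $\mathcal R$ fixed. By (F1), $h(\mathbf r)\ge h(\mathbf r_J|\boldsymbol\phi_{K^c},\mathbf w)-O(n)$. Also,
$$h(\boldsymbol\phi_K|\boldsymbol\phi_{K^c})\ge h(\boldsymbol\phi)-n\log2\pi\ge-O(n).$$
In the variables $(\cos\phi_i,\sin\phi_i)_{i\in K}$, prescribing $\mathbf r_J$ imposes $2|K|$ quadratic equations, counting the circle constraints. So there are at most $4^{|K|}$ regular preimages.

For $k\in J$ and $i\in K$,
$$r_k\frac{\partial r_k}{\partial\phi_i}=\operatorname{Re}\big(j\bar v_k\,g_{k-i}u_i\big).$$
Multiply $\mathbf u_T$ and $\mathbf w$ by a common $\zeta$ with $|\zeta|=1$. This preserves the law, multiplies $\mathbf v^\circ$ by $\zeta$, and leaves $\mathbf u_{T^c}$ unchanged. The determinant of the displayed matrix becomes a Laurent polynomial in $\zeta$. Its extreme coefficient, that of $\zeta^{-|J|}$, has modulus
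$$2^{-|J|}\,|\det\mathbf M_{J,K}|\prod_{k\in J}|v_k^\circ|.$$
By (F3) and (F4),

$$h(\mathbf r|\mathbf x,\mathcal R)\ge\log|\det\mathbf M_{J,K}|+\sum_{k\in J}\mathbb E\log\frac{|v_k^\circ|}{r_k}-O(n). \tag{25}$$

The next step shows in particular that these expectations are finite.

**Step 5: The size of the reference.** Ullrich's inequality [15] states that, for independent uniform angles $\theta_s$, complex numbers $c_s$ and an absolute constant $c$,
$$\mathbb E\log\Big|\sum_sc_se^{j\theta_s}\Big|\ge\tfrac12\log\sum_s|c_s|^2-c.$$
Write $v_k^\circ=w_k+\sum_{\mathcal I\subseteq T}c_{\mathcal I}$, where $c_{\mathcal I}=\sum_{i\in\mathcal I}g_{k-i}u_i$ and $\mathcal I$ runs over segments. The summands can be rotated independently. Hence, given $\mathbf x$ and $\mathcal R$,
$$\mathbb E\log|v_k^\circ|^2\ge\mathbb E\log\Big(|w_k|^2+\sum_{i\in T_0}\frac{|c_{\mathcal I(i)}|^2}{|\mathcal I(i)|}\Big)-O(1).$$

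Applying (7) to $\phi_i$ gives $\mathbb E\log|c_{\mathcal I(i)}|\ge\log|M_{ki}|-O(1)$. Concavity of the logarithm, with weights $1/\mu_k^2$ and $|M_{ki}|^2/\mu_k^2$, then yields

$$\mathbb E\log|v_k^\circ|\ge\log\mu_k-\frac12\sum_{i\in T_0}\frac{|M_{ki}|^2}{\mu_k^2}\log|\mathcal I(i)|-O(1). \tag{26}$$

The sum in (26) is nonnegative. Its weights do not depend on $\mathcal R$, so its mean over $\mathcal R$ is $O(1)$. By (17), $\mathbb E[\log^+(r_k/\nu_k)\,|\,\mathbf x]=O(1)$.

Insert (23) and (26) in (25), and average over $\mathbf x$ and $\mathcal R$. With (24) and $h(\mathbf r|\mathbf x)\ge h(\mathbf r|\mathbf x,\mathcal R)$, this proves (19). ∎

## Appendix II: Structure of Near-Optimal Inputs

*Proof of Theorem 1, part 1:* Propositions 4 and 8 give

$$\sum_k\mathbb E\delta_k=O(n(1+\Delta)). \tag{27}$$

Condition on $\mathbf a$ and on the set of strong indices. The entropy of this information is $O(n+\sum_k\mathbb E\delta_k)$. The level $a_k$ differs by exactly $\delta_k$ from $A$ if $x_k$ is strong, and from $0$ if it is weak.

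Divide the strong indices into maximal *clusters*, in which successive members are at most $L-1$ apart. The *span* of a cluster runs from its first member to $L-1$ places after its last. Spans are disjoint. A cluster with $m$ members has a span of length $N\ge m+L-1$. The last span may extend beyond $n$, which affects the estimates below by $O(A)=O(n)$.

The following statements hold up to a total error $O(n+\sum_k\delta_k)$.

- Since $h(r_k)\le\max(a_k,b_k)+O(1)$, a span has output entropy at most $NA$, and outputs outside the spans contribute nothing.
- By Lemma 3 with $t=0$, a span also has output entropy at most $(2m-1)A$.
- A cluster contributes $(m-1)A$ to the lower bound on $h(\mathbf r|\mathbf x)$ from Lemma 2.

Using Lemma 1 and (27), we obtain
$$I(\mathbf x;\mathbf y)\le A\,\mathbb E\sum_{\text{clusters}}\min(m,N-m+1)+O(n(1+\Delta)).$$

If $(m,N)=(L,2L-1)$, the span is a frame and the summand equals $\lambda N$. If $N\ge2L$, the summand is at most $(N+1)/2\le\frac{2L+1}{4L}N$. In all remaining cases it is at most $m\le N/2$. Every span that is not a frame thus contributes at most $(\lambda-\eta)N$, where $\eta=1/(4L(2L-1))$.

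Let $Z$ be the number of symbols outside frames. It follows that
$$I(\mathbf x;\mathbf y)\le\lambda nA-\eta A\,\mathbb EZ+O(n(1+\Delta)).$$
By assumption and Proposition 8, the left side is at least $\lambda nA-O(n(1+\Delta))$. Hence $\mathbb EZ/n=O((1+\Delta)/A)$. ∎

*Proof of Theorem 1, part 2:* If $2L-1$ divides $M$, the input of Proposition 8 consists of iid blocks of length $M$.

Conversely, suppose iid blocks of length $M$ attain the pre-log along a sequence $\rho\to\infty$. Pass to a subsequence along which the law of the strong/weak pattern of one block converges. In a doubly infinite concatenation of blocks, the probability that a given position lies outside every frame is a continuous function of this law. By part 1 with $\Delta=o(\log\rho)$, that probability vanishes for the limiting law.

The limiting sequence is therefore almost surely tiled by frames, so it is one of the $2L-1$ shifts of the periodic frame pattern. An infinite iid sequence of blocks with only finitely many possible realizations is deterministic. The frame pattern thus has period $M$. Its least period is $2L-1$, which must therefore divide $M$. ∎

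## References

[1] W. Shieh and K.-P. Ho, "Equalization-enhanced phase noise for coherent-detection systems using electronic digital signal processing," *Opt. Express*, vol. 16, no. 20, pp. 15718–15727, 2008.

[2] G. Colavolpe, T. Foggi, E. Forestieri, and M. Secondini, "Impact of phase noise and compensation techniques in coherent optical systems," *J. Lightw. Technol.*, vol. 29, no. 18, pp. 2790–2800, 2011.

[3] A. Lapidoth, "On phase noise channels at high SNR," in *Proc. IEEE Inf. Theory Workshop*, 2002, pp. 1–4.

[4] M. Katz and S. Shamai (Shitz), "On the capacity-achieving distribution of the discrete-time noncoherent and partially coherent AWGN channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2257–2270, 2004.

[5] M. R. Khanzadi, R. Krishnan, J. Söder, and T. Eriksson, "On the capacity of the Wiener phase-noise channel: Bounds and capacity achieving distributions," *IEEE Trans. Commun.*, vol. 63, no. 11, pp. 4174–4184, 2015.

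[6] L. Barletta and S. Rini, "Capacity of discrete-time Wiener phase noise channels to within a constant gap," arXiv:1701.04982, 2017.

[7] H. Ghozlan and G. Kramer, "Models and information rates for Wiener phase noise channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, pp. 2376–2393, 2017.

[8] G. Durisi, A. Tarable, and T. Koch, "On the multiplexing gain of MIMO microwave backhaul links affected by phase noise," in *Proc. IEEE Int. Conf. Commun.*, 2013, pp. 3209–3214.

[9] S. Yang and S. Shamai (Shitz), "On the multiplexing gain of discrete-time MIMO phase noise channels," arXiv:1603.05584, 2016.

[10] A. Jäger and G. Kramer, "Feedforward phase noise compensation for intersymbol interference channels," arXiv:2604.18391, 2026.

[11] A. Jäger and G. Kramer, "Feedforward and iterative phase noise compensation for channels with chromatic dispersion," arXiv:2606.17876, 2026.

[12] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

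[13] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen, "The amoeba dimension of a linear space," arXiv:2303.13143, 2023.

[14] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, pp. 2426–2467, 2003.

[15] D. C. Ullrich, "Khinchin's inequality and the zeroes of Bloch functions," *Duke Math. J.*, vol. 57, no. 2, pp. 519–535, 1988.
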